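\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{assu}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Round Complexity of Fair Contribution Valuation\\ for Strongly Convex Vertical Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In vertical federated learning, $M$ clients hold different features of the same samples. The benchmark for paying them fairly is the Shapley value of the game in which every coalition retrains the model. Because retraining is expensive, practical metrics such as the vertical federated Shapley value (VerFedSV) use a different game, read off a single training run. We ask how many rounds the retraining Shapley value itself costs. The utility is the decrease in regularized training loss, and the error is the expected $\ell_1$ error relative to the total utility. For smooth, strongly convex objectives with a Lipschitz Hessian, we show that admitting clients in random batches makes the VerFedSV of one run approximate all $M$ marginal contributions of a random permutation. For ridge regression with condition number $\kappa$, error $\epsilon$ takes $\tilde O(\kappa^{3/2}/\epsilon^2)$ rounds, whatever $M$ is. The number of permutations needed to recover the Shapley value is also bounded independently of $M$, but exponentially in $\sqrt\kappa$. We prove that such a cost is unavoidable for protocols that access the features through forward and backward passes. For ridge regression with large $\kappa$ and $1/M\le\epsilon\le\kappa^{-20}$, the optimal number of rounds is $\min\{M,\epsilon^{-\sqrt\kappa}\}^{\Theta(1)}$, whereas training takes $O(\sqrt\kappa\log(1/\epsilon))$. Even constant error can require $M^{\Omega(1)}$ rounds when $\kappa$ is polylogarithmic in $M$.
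\end{abstract}

\section{Introduction}

Organizations often hold different information about the same people and cannot pool it. Vertical federated learning (VFL) lets such data owners, called clients, train a joint model by exchanging embeddings and gradients with a server \citep{yang2019}. Clients have little reason to join unless the gain is divided fairly.

The classical rule for this division is the Shapley value \citep{shapley1953}. The clients are put in a random order, and each receives the expected improvement obtained by adding its features to those of its predecessors and retraining. We call this the \emph{retraining Shapley value}. Evaluating just one order in this way takes $M$ federated trainings for $M$ clients.

\citet{fan2024} avoid retraining with the vertical federated Shapley value (VerFedSV). They cut one training run into periods, divide the loss decrease of each period by the Shapley rule, and aggregate the results. VerFedSV satisfies Shapley's axioms for a utility defined by that run. This does not say whether it is close to the retraining Shapley value, or whether any affordable protocol is. We therefore ask: \emph{how many rounds does it take to compute the retraining Shapley value?}

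We study this question for smooth, strongly convex objectives with condition number $\kappa$ and a Lipschitz Hessian, such as ridge regression and regularized logistic regression. The utility is the decrease in the training objective. We measure error in the $\ell_1$ norm, which is the total amount overpaid and underpaid. A small $\ell_2$ or $\ell_\infty$ error says little when there are many clients, since all of their shares may be small.

Our results are the following.
\begin{itemize}
\item When clients are admitted in random batches, the VerFedSV of one run approximates the outcome of $M$ retrainings along a random order. Its expectation is thus within relative error $\epsilon$ of the retraining Shapley value. The length of the run is polynomial in $\kappa$, $1/\epsilon$ and the normalized Hessian constant, and does not depend on $M$ (Theorem~\ref{thm:run}).
\item To reach error $\epsilon$, it suffices to average $\exp(O(\sqrt\kappa/\epsilon))$ random orders, or $\epsilon^{-O(\sqrt\kappa)}$ for ridge regression (Theorem~\ref{thm:perm}). All clients can therefore be valued in a number of rounds that does not depend on $M$.
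\item For ridge regression with large $\kappa$ and $1/M\le\epsilon\le\kappa^{-20}$, this protocol is optimal up to a constant factor in the exponent, among all protocols built from forward and backward passes (Theorem~\ref{thm:main}). With enough clients, the cost of valuation is then exponential in the cost $\sqrt\kappa\log(1/\epsilon)$ of training.
\item In the same model, error $1/3$ already requires $M^{\Omega(1)}$ rounds on problems that can be trained in polylogarithmically many rounds (Theorem~\ref{thm:lower}). No processing of the embeddings of an ordinary training run can recover the retraining Shapley value in general.
\end{itemize}

\section{Related work}

\citet{song2019} and \citet{wang2020} value the clients of horizontal federated learning from the updates of one run. \citet{fan2022} use matrix completion to account for unselected clients. In VFL, \citet{wang2019} and \citet{han2021} use utilities that need no retraining, and \citet{fan2024} introduce VerFedSV. The in-run value of \citet{wang2025} and the trajectory value of \citet{kuznetsov2026} also define their games through a training path. We keep the retraining game and design the path so that the two values agree.

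A second line of work treats the utility as a black box. It includes permutation sampling \citep{castro2009}, group testing \citep{jia2019}, and regression estimators \citep{musco2025,chen2025}. Their guarantees use a number of evaluations that is at least linear in $M$, and here each evaluation is a training. In a monotone game one can also use bisection to find the client at which a random order crosses a random utility level. This samples one client with $O(\log M)$ trainings, but $\ell_1$ error $\epsilon$ then takes of order $M/\epsilon^2$ samples. We know of no earlier $\ell_1$ guarantee for general strongly convex VFL with a number of rounds independent of $M$.

For least squares, the retraining Shapley value is the decomposition of $R^2$ due to \citet{lindeman1980}. The closest predecessor of Theorem~\ref{thm:run} is the method of \citet{bell2024}, which obtains all marginal contributions of an order from one QR factorization. It works with the pooled features and takes cubic time in their number per order.

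Our proofs borrow several tools. Combining a bound on total influence with hypercontractivity goes back to \citet{kkl1988} and \citet{friedgut1998}. Our Fourier decay estimate is analogous to the decay of inverses of band matrices \citep{demko1984}. The lower bounds use the matrix--vector query model \citep{simchowitz2018,braverman2020}. The hard instances draw on span programs \citep{kw1993}, learning graphs \citep{belovs2012}, and the use of Pauli matrices in lower bounds for quantum state learning \citep{cchl2021}.

\section{Vertical federated learning}

There are $N$ samples. Client $m\in[M]=\{1,\dots,M\}$ holds a feature matrix $X_m\in\R^{N\times d_m}$ and a local model $\theta_m\in\R^{d_m}$. The server holds the labels $y$. Together they minimize
\[
F(\theta)=\frac1N\sum_{i=1}^N f\Big(\sum_{m=1}^M (X_m\theta_m)_i;\,y_i\Big)+\frac\lambda2\|\theta\|^2,
\qquad \theta=(\theta_1,\dots,\theta_M).
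\]
Unmarked norms are Euclidean or spectral. For a block vector $x$ and $S\subseteq[M]$, the vector $x_S$ keeps the blocks in $S$ and sets the others to zero. We abbreviate $S\cup\{m\}$ and $S\setminus\{m\}$ to $S\cup m$ and $S\setminus m$. The total utility is $V=F(0)-\min F$, which we assume is positive.

\begin{assu}\label{assu}
For some $\mu>0$ we have $\mu I\preceq\nabla^2F\preceq LI$ everywhere, and $\nabla^2F$ is $H$-Lipschitz. We write $\kappa=L/\mu$ and let $h$ be an upper bound on $H\sqrt V/\mu^{3/2}$. The numbers $\mu,L,h$ are known.
\end{assu}

For ridge regression $h=0$. For logistic regression whose concatenated feature vectors have norm at most one, we may take $\kappa=1+1/(4\lambda)$ and $h=\lambda^{-3/2}$. We make no other assumption on the correlations between clients.

\begin{defi}[Protocol]\label{def:protocol}
In one round, each client performs one forward pass $x_m\mapsto X_mx_m$ and one backward pass $v_m\mapsto X_m^\top v_m$. The inputs of these passes, and the final output, may be any measurable functions of the labels, of shared randomness, and of the results of all earlier passes of all clients.
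\end{defi}

A gradient step takes one round: the clients upload their embeddings, and the server returns the derivatives of the loss. Our upper bounds use only such steps. Our lower bounds hold for all of Definition~\ref{def:protocol}, which allows exact arithmetic, mini-batches, asynchronous schedules and arbitrary computation at the server. Allowing $r$ local passes per round divides the lower bounds by at most $r$.

\section{Retraining Shapley value and VerFedSV}

Let $\theta(S)$ minimize $F$ subject to $\theta_m=0$ for $m\notin S$. The retraining utility and its marginal contributions are
\[
U(S)=F(0)-F(\theta(S)),\qquad \Delta_m(S)=U(S\cup m)-U(S\setminus m)\ge0 .
\]
Give the clients independent uniform arrival times $\tau_m\in[0,1]$ and let $S_p=\{m:\tau_m\le p\}$. The arrival times define a uniformly random order. Its \emph{marginal vector} $Z$ has entries $Z_m=\Delta_m(S_{\tau_m})$, which sum to $V$. The retraining Shapley value is $\phi=\E Z$. Equivalently \citep{owen1972},
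\begin{equation}\label{eq:owen}
\phi_m=\int_0^1\E\,\Delta_m(S_p)\,dp .
\end{equation}
A protocol is \emph{$\epsilon$-accurate} if its output $\hat\phi$ satisfies $\E\|\hat\phi-\phi\|_1\le\epsilon V$.

\begin{defi}[VerFedSV, \citealp{fan2024}]
Let $\theta^{(0)}=0,\theta^{(1)},\dots,\theta^{(T)}$ be the models at the valuation time stamps of a run, and let
\[
U_t(S)=F(\theta^{(t-1)})-F\big(\theta^{(t-1)}+(\theta^{(t)}-\theta^{(t-1)})_S\big).
\]
The VerFedSV $s\in\R^M$ is the sum of the Shapley values of the games $U_1,\dots,U_T$.
\end{defi}

We have dropped the factor $1/T$ of the original definition and included the regularizer, so that $\sum_ms_m=F(0)-F(\theta^{(T)})$. Our main result is as follows. All constants hidden in asymptotic notation are absolute.

\begin{thm}[Round complexity of fair valuation]\label{thm:main}
Let $0<\epsilon\le1/2$.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{assu}, there is an $\epsilon$-accurate protocol with $(1+h)^{O(1)}\exp(O(\sqrt\kappa/\epsilon))$ rounds. For ridge regression, $\epsilon^{-O(\sqrt\kappa)}$ rounds suffice.
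\item[(b)] Suppose that $\kappa$ exceeds an absolute constant and $1/M\le\epsilon\le\kappa^{-20}$. Consider protocols (Definition~\ref{def:protocol}) that are $\epsilon$-accurate on all ridge regression problems with $M$ clients and condition number at most $\kappa$. Their least worst-case number of rounds is
\[
\min\big\{M,\ \epsilon^{-\sqrt\kappa}\big\}^{\Theta(1)} .
\]
\end{enumerate}
All upper bounds are attained by averaging the VerFedSV of independent runs of the procedure in Section~\ref{sec:run}.
\end{thm}

The next three sections give the three ingredients. The proofs are in Appendix~\ref{app:proofs}.

\section{Computation of marginal contributions in one run}\label{sec:run}

To see the idea, let $F$ be quadratic. Suppose that a set $S$ of incumbents has trained to convergence. We admit a batch $R$ of newcomers, train to convergence again, and treat this stage as one valuation period. The gradient of each incumbent vanishes at both ends of the period, and as a result its VerFedSV is exactly zero. A newcomer $m$ receives
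\[
-\tfrac12\ip{\nabla_mF(\theta(S))}{\theta_m(S\cup R)}.
\]
If all clients form a single batch, this is the product measure of \citet{pratt1987}, which can be negative. If $R=\{m\}$, it is exactly $\Delta_m(S)$. We show that a random batch behaves like a sequence of singletons even when it contains a fixed small fraction of all clients.

\textbf{Staggered training.} Fix $\alpha,q\in(0,1/2)$ and an integer $J\ge1$. Let $p_0=0$ and $p_1=\alpha$. Obtain each further $p_e$ by multiplying the odds $p/(1-p)$ by $1+q$ until $p_e\ge1-\alpha$, and end the sequence with $1$. The server draws the arrival times. In stage $e$, the incumbents are $S=S_{p_{e-1}}$ and the newcomers are $R=S_{p_e}\setminus S$.
\begin{enumerate}
\item Each newcomer records its current negative gradient $b_m=-\nabla_mF(\theta)$.
\item For $j=1,\dots,J$, the clients in $S\cup R$ minimize $F(\theta)+(1-j/J)\sum_{m\in R}\ip{b_m}{\theta_m}$ by accelerated gradient descent. The result is the model at the next time stamp.
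\end{enumerate}
VerFedSV is always computed with $F$ itself. The linear term brings the newcomers in gradually. For ridge regression we take $J=1$, so that it disappears. The last stage ends with the trained model of all clients. Appendix~\ref{app:alg} gives implementation details.

\begin{thm}[One run replaces $M$ retrainings]\label{thm:run}
Let Assumption~\ref{assu} hold and let $0<\epsilon\le1/2$. There are parameters, depending only on $\kappa,h,\epsilon$, for which the VerFedSV of staggered training satisfies
\[
\E\|s-Z\|_1\le\epsilon V,\qquad\text{and hence}\qquad\|\E s-\phi\|_1\le\epsilon V .
\]
For ridge regression the run has $O(\kappa^{3/2}\epsilon^{-2}\log^2(\kappa/\epsilon))$ rounds. In general it has
\[
\tilde O\Big(\sqrt\kappa\,\Big(\frac\kappa{\epsilon^2}+\frac{h^2\kappa^5}{\epsilon^4}\Big)\Big(1+\sqrt{h\kappa^{3/2}/\epsilon}\Big)\Big)
\]
rounds, where $\tilde O$ hides powers of $\log(\kappa(1+h)/\epsilon)$.
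\end{thm}

A risk-neutral client cares only about its expected payment, so for such clients a single run is enough.

\section{Computation of the Shapley value from repeated runs}

If the realized payments must be close to $\phi$, we have to average over orders. The usual variance bound asks for $M/\epsilon^2$ of them, because each client might earn its value on a rare set of orders. A bounded condition number limits how rare these sets can be.

\begin{thm}[Number of permutations]\label{thm:perm}
Let $F$ be $\mu$-strongly convex and $L$-smooth. Let $\bar Z$ be the average of $K\ge2$ independent marginal vectors. For an absolute constant $C$,
\[
\E\|\bar Z-\phi\|_1\le V\min\Big\{\sqrt{M/K},\ \frac{C\sqrt\kappa}{\log K}\Big\}.
\]
If $F$ is quadratic, then also $\E\|\bar Z-\phi\|_1\le CVK^{-1/(64\sqrt\kappa)}$.
\end{thm}

The proof views the optimal model and its gradient as functions of the coalition. A client can move them only by making a marginal contribution. Their total influence, averaged over $p$, is therefore controlled by $V$, however many clients there are.

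\section{Limits of efficient valuation}

The exponential dependence on $\kappa$ is not specific to permutation sampling.

\begin{thm}[Valuation is exponentially harder than training]\label{thm:lower}
There are absolute constants $c,C>0$ such that the following hold for $M\ge C$ and for protocols in the sense of Definition~\ref{def:protocol}.
\begin{enumerate}
\item[(a)] Let $\kappa\ge C$ and $0<\epsilon\le\kappa^{-20}$. A protocol that is $\epsilon$-accurate on all ridge regression problems with $M$ clients and condition number at most $\kappa$ needs at least $\min\{M,\epsilon^{-\sqrt\kappa}\}^c$ rounds.
\item[(b)] A protocol that is $1/3$-accurate on all ridge regression problems with $M$ clients and condition number at most $(\log M)^C$ needs at least $M^c$ rounds.
\end{enumerate}
\end{thm}

Both constructions use $\poly(M)$ samples and $O(\log M)$ \emph{address clients}. The set of address clients that are present selects one column of a matrix held by a \emph{hub}. It then routes that column to matching \emph{leaf clients}, whose value reveals a sign hidden in the column. There are exponentially many addresses, and a few passes through the hub cannot reveal most of the signs.

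\section{Conclusion and insights}

For the objectives studied here, fairness in expectation and fairness of realized payments have different prices. Uniformly in the number of clients, the first costs polynomially many rounds and is obtained from VerFedSV by changing the training schedule. The second costs exponentially many rounds in a power of the condition number.

Several questions remain. At constant error, the best number of rounds that works for all $M$ in ridge regression lies between $\exp(\kappa^{\Omega(1)})$ and $\exp(O(\sqrt\kappa))$, and we do not know the right power of $\kappa$. The lower bounds count passes over the features, so they do not cover clients that perform unlimited local computation. The upper bounds use full-batch gradients and rely on the utility being the optimized objective. They do not apply as stated to validation loss or to nonconvex models.

\appendix

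\section{Details on Staggered Training}\label{app:alg}

In the analysis of the upper bounds we replace $F(\theta)$ by $F(\sqrt{V/\mu}\,\theta)/V$. Then $\mu=V=1$, $L=\kappa$, and the Hessian is $h$-Lipschitz. The algorithm is invariant under this rescaling and does not need to know $V$.

\textbf{Accuracy of the subproblems.} Fix a tolerance $\eta\le1$. Each subproblem is $1$-strongly convex and $\kappa$-smooth. We solve it to distance $\eta/(\kappa+1)$, starting from the previous time stamp. The last subproblem of a stage has no linear term, so errors do not accumulate across stages. The vector $b_R$ recorded in the next stage has error at most $\kappa\eta/(\kappa+1)$, which moves each minimizer by at most that amount. Every time stamp is therefore within $\eta$ of the one produced by exact minimization. Consecutive exact time stamps are $O(\sqrt\kappa)$ apart (Appendix~\ref{app:run}). Thus $O(\sqrt\kappa\log(2\kappa/\eta))$ accelerated gradient steps per subproblem suffice \citep{nesterov2004}.

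\textbf{Computation at the server.} The loss part of $U_t$ is a function of the embeddings. The regularizer is additive over clients and telescopes over time, so it requires only the final scalar $\|\theta_m\|^2$ from each client. For a period from $\theta$ to $\theta+d$, define the \emph{trapezoid credit} of client $m$ as
\[
-\tfrac12\ip{\nabla_mF(\theta)+\nabla_mF(\theta+d)}{d_m}.
\]
Its sum over the run can be computed from the same information. The proof of Theorem~\ref{thm:run} also applies to these credits, so the server need not enumerate or sample coalitions.

\section{Proofs of Theoretical Results}\label{app:proofs}

We first collect the facts used for the upper bounds, with $\mu=V=1$. Let $g(S)=-\nabla F(\theta(S))$, which vanishes on the blocks in $S$. For $S\subseteq S'$, the gradient at $\theta(S')$ is orthogonal to $\theta(S)-\theta(S')$. Hence $U(S')-U(S)$ is a Bregman divergence of $F$, and strong convexity and smoothness give
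\begin{equation}\label{eq:breg}
\|\theta(S')-\theta(S)\|^2\le2\big(U(S')-U(S)\big),\qquad
\|g(S')-g(S)\|^2\le2\kappa\big(U(S')-U(S)\big).
\end{equation}
In particular, $\|\theta(S)\|^2\le2U(S)\le2$ and $\|g(S)\|^2\le2\kappa(1-U(S))\le2\kappa$. Conversely,
\begin{equation}\label{eq:gain}
U(S')-U(S)\le\tfrac12\|g_{S'\setminus S}(S)\|^2,\qquad
U(S')-U(S)\le\tfrac\kappa2\|\theta_{S'\setminus S}(S')\|^2 .
\end{equation}
The first bound is strong convexity on the blocks in $S'$. The second follows by evaluating $F$ at $\theta_S(S')$.

Define $a_m(S)=\theta_m(S\cup m)$ and $b_m(S)=g_m(S\setminus m)$. Neither depends on whether $m\in S$. By \eqref{eq:breg} and convexity,
\begin{equation}\label{eq:ab}
\|a_m\|^2\le2\Delta_m,\qquad\|b_m\|^2\le2\kappa\Delta_m,\qquad\Delta_m\le\ip{b_m}{a_m}.
\end{equation}
Other symbols are local to the subsection that introduces them.

\subsection{Proof of Theorem~\ref{thm:run}: One run replaces $M$ retrainings}\label{app:run}

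We use the error bound of the trapezoid rule,
\begin{equation}\label{eq:trap}
\big|F(\theta)-F(\theta+d)+\tfrac12\ip{\nabla F(\theta)+\nabla F(\theta+d)}{d}\big|\le h\|d\|^3/12,
\end{equation}
and a version of it for individual clients.

\begin{lem}\label{lem:trap}
The Shapley value of the game $S\mapsto F(\theta)-F(\theta+d_S)$ is within $\frac54h\|d\|^3$ in $\ell_1$ of the vector of trapezoid credits.
\end{lem}

\begin{proof}
If $F$ is quadratic, formula \eqref{eq:owen} for this game gives client $m$ the value $-\ip{\nabla_mF(\theta+d/2)}{d_m}$, which is its trapezoid credit. By linearity, it remains to treat the remainder $\rho(x)$ of the second-order Taylor expansion of $F(\theta+x)$. For $\|x\|\le\|d\|$ we have $\|\nabla^2\rho(x)\|\le h\|d\|$ and $\|\nabla\rho(x)\|\le h\|d\|^2/2$. Whether or not $m\in S$,
\[
|\rho(d_{S\cup m})-\rho(d_{S\setminus m})|\le|\ip{\nabla_m\rho(d_S)}{d_m}|+\tfrac h2\|d\|\|d_m\|^2 .
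\]
For every $S$, the sum over $m$ is at most $h\|d\|^3$. By \eqref{eq:owen}, this bounds the $\ell_1$ norm of the Shapley value for $\rho$. The trapezoid credits for $\rho$ have $\ell_1$ norm at most $h\|d\|^3/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:run}]
We first analyze the trapezoid credits under exact minimization.

\emph{Step 1: credits in one stage.} Consider the stage from $p$ to $p'$. Put $S=S_p$, $R=S_{p'}\setminus S$, $b=g(S)$ and $\beta=\|b_R\|\le\sqrt{2\kappa}$. For $u\in[0,1]$, let $\theta^u$ minimize $F(\theta)+(1-u)\ip{b_R}{\theta}$ over the blocks in $S\cup R$. Then $\theta^0=\theta(S)$, $\theta^1=\theta(S\cup R)$, and
\[
\nabla_{S\cup R}F(\theta^u)=-(1-u)b_R,\qquad\|\theta^u-\theta^{u'}\|\le|u-u'|\beta .
\]
Clients outside $R$ receive no credit. Summation by parts shows that $m\in R$ receives
\[
c_m=\ip{b_m}{\bar\theta_m},\qquad\bar\theta=\frac1J\sum_{j=1}^J\frac{\theta^{(j-1)/J}+\theta^{j/J}}2,\qquad\|\bar\theta_R\|\le\beta .
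\]
By \eqref{eq:gain}, $\sum_{m\in R}Z_m\le\beta^2/2$. The stage error $\mathcal E=\sum_{m\in R}|c_m-Z_m|$ is thus at most $\frac32\beta^2$.

In the first stage, $\E\beta^2\le2\kappa\alpha$. In the last stage, \eqref{eq:breg} and \eqref{eq:gain} give $\beta^2\le\kappa^2\|\theta_R([M])\|^2$, so $\E\beta^2\le2\kappa^2\alpha$. These two stages contribute expected error at most $6\kappa^2\alpha$. There are $O(\ell/q)$ other stages, where $\ell=\log(1/\alpha)$. We call them inner stages. They satisfy
\begin{equation}\label{eq:odds}
p'-p=q\,p(1-p').
\end{equation}
Given $S$, each waiting client joins an inner batch independently with probability at most $q$. Hence $\E[\beta^2\mid S]\le2\kappa q$.

\emph{Step 2: the quadratic part.} For $m$ in an inner batch, let
\[
c'_m=\tfrac12\ip{b_m(S_p)}{a_m(S_{p'})},\qquad Z'_m=\tfrac12\ip{b_m(S_{\tau_m})}{a_m(S_{\tau_m})}.
\]
Let $W=\E[U(S_{p'})-U(S_p)]$ and fix $t\in[p,p']$. The event $m\in S_t$ has probability at least $p$ and is independent of $a_m(S_t)$ and $a_m(S_{p'})$. On this event, these vectors equal $\theta_m(S_t)$ and $\theta_m(S_{p'})$. So \eqref{eq:breg} gives
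\[
\sum_m\E\|a_m(S_{p'})-a_m(S_t)\|^2\le\frac{2W}p,\qquad\sum_m\E\|a_m(S_{p'})\|^2\le\frac2p .
\]
Using the event $m\notin S_t$ in the same way,
\[
\sum_m\E\|b_m(S_p)-b_m(S_t)\|^2\le\frac{2\kappa W}{1-p'},\qquad\sum_m\E\|b_m(S_t)\|^2\le\frac{2\kappa}{1-p'} .
\]
Given $\tau_m=t$, we have
\[
2(c'_m-Z'_m)=\ip{b_m(S_p)-b_m(S_t)}{a_m(S_{p'})}+\ip{b_m(S_t)}{a_m(S_{p'})-a_m(S_t)},
\]
and the law of the right side is unaffected by the conditioning. Apply Cauchy--Schwarz, integrate over $t$, and use \eqref{eq:odds}:
\[
\E\sum_{m\in R}|c'_m-Z'_m|\le2(p'-p)\sqrt{\frac{\kappa W}{p(1-p')}}=2\sqrt{\kappa qW(p'-p)} .
\]
Over the inner stages, the numbers $W$ sum to at most one, and so do the lengths $p'-p$. These terms therefore total at most $2\sqrt{\kappa q}$.

\emph{Step 3: the non-quadratic part.} We bound $\mathcal E$ in two ways. The first is useful when $\beta$ is small. On the segment from $\theta^0$ to $\theta^1$, the gradient differs from its linear interpolation by at most $h\beta^2/8$. Strong convexity then gives $\|\theta^u-(1-u)\theta^0-u\theta^1\|\le h\beta^2/8$, so $\sum_{m\in R}|c_m-c'_m|\le h\beta^3/8$. By \eqref{eq:trap} and \eqref{eq:breg}, $|Z_m-Z'_m|\le h(2Z_m)^{3/2}/12$. These terms sum to at most $h\beta^3/12$. Thus
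\begin{equation}\label{eq:small}
\mathcal E\le\sum_{m\in R}|c'_m-Z'_m|+h\beta^3/4 .
\end{equation}

The second bound is useful when one newcomer dominates. For $m\in R$, let
\[
\gamma_m^2=\|g_{R\setminus m}(S)\|^2+\|g_{R\setminus m}(S\cup m)\|^2 ,
\]
and let $\gamma=\min_{m\in R}\gamma_m$, with $\gamma=0$ if $R$ is empty. The newcomers before $m$ contribute at most $U(S\cup(R\setminus m))-U(S)$ in total. Those after $m$ contribute at most $U(S\cup R)-U(S\cup m)$. By \eqref{eq:gain},
\[
\sum_{i\in R\setminus m}Z_i\le\tfrac12\min\{\gamma_m^2,\beta^2\}\le\tfrac12\beta\gamma_m .
\]
Also $\sum_{i\in R\setminus m}|c_i|\le\beta\gamma_m$. Finally, \eqref{eq:trap} gives $|\sum_{i\in R}(c_i-Z_i)|\le h\beta^3/(12J^2)$, which controls the remaining coordinate $m$. Thus
\begin{equation}\label{eq:big}
\mathcal E\le3\beta\gamma+h\beta^3/(12J^2).
\end{equation}

In an inner stage, $\E[\gamma_m^2\mid S,\,m\in R]\le4\kappa q$. Hence $\E\beta^2\gamma^2\le\E\sum_{m\in R}\|b_m\|^2\gamma_m^2\le8\kappa^2q^2$. Bounding a minimum by a geometric mean and applying H\"older's inequality,
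\[
\E\min\{h\beta^3/4,\ 3\beta\gamma\}\le\sqrt h\,(\E\beta^2)^{3/4}(\E\beta^2\gamma^2)^{1/4}\le3\sqrt h\,(\kappa q)^{5/4}.
\]

\emph{Step 4: summation.} The sum of $\E\beta^3$ over all stages is $O(\kappa^{3/2}\ell)$ when $\alpha\le\kappa^{-2}$. There are $T=O(J\ell/q)$ time stamps. Moving each by at most $\eta$ changes the trapezoid credits of a period by $O(\kappa^{3/2}\eta)$ in $\ell_1$. By Lemma~\ref{lem:trap}, passing from these credits to Shapley values costs $O(h\beta^3/J^3+h\eta)$ per period. Together with \eqref{eq:small} and \eqref{eq:big}, this gives
\[
\E\|s-Z\|_1=O\Big(\kappa^2\alpha+\sqrt{\kappa q}+\sqrt h\,\kappa^{5/4}q^{1/4}\ell+\frac{h\kappa^{3/2}\ell}{J^2}+(\kappa^{3/2}+h)T\eta\Big).
\]
For a large absolute constant $C$, choose
\[
\alpha=\frac\epsilon{C\kappa^2},\quad
\frac1q=C\Big(\frac\kappa{\epsilon^2}+\frac{h^2\kappa^5\ell^4}{\epsilon^4}\Big),\quad
J=1+\Big\lfloor C\sqrt{h\kappa^{3/2}\ell/\epsilon}\Big\rfloor,\quad
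\eta=\frac\epsilon{C(\kappa^{3/2}+h)T}.
\]
The error is then at most $\epsilon$. The number of rounds is $O(T\sqrt\kappa\log(\kappa/\eta))$, as claimed.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:perm}: Number of permutations}

\begin{proof}
Since $0\le Z_m\le1$, we have $\operatorname{Var}Z_m\le\phi_m$. The error is therefore at most $\sum_m\sqrt{\phi_m/K}\le\sqrt{M/K}$.

For the other bounds, put $\Lambda=\sqrt K$ and $x=(\log\Lambda)/\sqrt\kappa$. The error never exceeds $2$, so we may assume $x\ge8$. The variable $Z_m\one\{Z_m\le\Lambda\phi_m\}$ has variance at most $\Lambda\phi_m^2$. Therefore
\begin{equation}\label{eq:trunc}
\E\|\bar Z-\phi\|_1\le\Lambda^{-1/2}+2\sum_m\int_0^1\E\big[\Delta_m(S_p)\one\{\Delta_m(S_p)>\Lambda\phi_m\}\big]\,dp .
\end{equation}
Let $\mathcal B_m$ be the set of $p$ for which the event in \eqref{eq:trunc} has probability greater than $\Lambda^{-1/2}$. Two applications of Markov's inequality show that $\mathcal B_m$ has measure at most $\Lambda^{-1/2}$.

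\emph{Step 1: exceptional times.} Let $w_m(S)=\big((\kappa\|\theta_m(S)\|^2+\|g_m(S)\|^2)/2\big)^{1/2}$. By \eqref{eq:gain}, $\Delta_m(S)\le w_m(S)^2$. By \eqref{eq:breg}, $\|w(S)\|^2\le\kappa$, and $\|w(S')-w(S)\|^2\le2\kappa(U(S')-U(S))$ for $S\subseteq S'$. Take $n=\lceil\Lambda^{1/4}\rceil$ and compare $S_p$ with $S_{\lfloor np\rfloor/n}$:
\begin{align*}
\sum_m\int_{\mathcal B_m}\E\Delta_m(S_p)\,dp
&\le2\Lambda^{-1/2}\sum_{i=0}^{n-1}\E\|w(S_{i/n})\|^2+2\int_0^1\E\|w(S_p)-w(S_{\lfloor np\rfloor/n})\|^2dp\\
&\le2n\kappa\Lambda^{-1/2}+4\kappa/n\le8\kappa\Lambda^{-1/4}.
\end{align*}

\emph{Step 2: Fourier tails.} Fix $p\in(0,1)$. Put $\sigma=\sqrt{p(1-p)}$ and $I_p=\sum_m\E\Delta_m(S_p)$, so that $\int_0^1I_p\,dp=1$. Expand functions of $S_p$ in the orthonormal basis of products of the variables $\chi_m=(\one\{m\in S_p\}-p)/\sigma$. Superscripts such as $>j$ select degrees. In the rest of this proof, norms and inner products of functions are those of $L^2$.

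For any vector-valued $\psi$ we have $\sum_kk\|\psi^{=k}\|^2=\sigma^2\sum_m\E\|\psi(S_p\cup m)-\psi(S_p\setminus m)\|^2$. By \eqref{eq:breg}, this is at most $2\sigma^2I_p$ for $\psi=\theta$ and at most $2\kappa\sigma^2I_p$ for $\psi=g$. Moreover,
\begin{equation}\label{eq:four}
\theta_m^{>j}=p\,a_m^{>j}+\sigma\chi_ma_m^{\ge j},\qquad
g_m^{>j}=(1-p)\,b_m^{>j}-\sigma\chi_mb_m^{\ge j}.
\end{equation}
Let $A_j^2=\sum_m\|a_m^{>j}\|^2$, $B_j^2=\sum_m\|b_m^{>j}\|^2$ and $\Phi_j=pA_j^2+(1-p)B_j^2/\kappa$. Since $a_m$ and $b_m$ do not involve $\chi_m$, it follows that for $j\ge0$,
\begin{equation}\label{eq:Phi}
\frac{2\sigma}{\sqrt\kappa}A_jB_j\le\Phi_j\le\|\theta^{>j}\|^2+\frac1\kappa\|g^{>j}\|^2\le\frac{4\sigma^2I_p}{j+1}.
\end{equation}

\emph{Step 3: rare events.} Biased hypercontractivity states that $\|\psi\|_{L^4}^4\le(9/\min\{p,1-p\})^j\|\psi\|^4$ if $\psi$ has degree at most $j$ \citep[Chapter~10]{odonnell2014}. It extends to vector-valued functions by Minkowski's inequality, and $\min\{p,1-p\}\ge\sigma^2$. Let $j$ be the largest integer with $(9/\sigma^2)^j\le\Lambda^{1/4}$. Since $\sigma\log(9/\sigma^2)<2$ for $\sigma\le1/2$,
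\begin{equation}\label{eq:j}
j+1>\frac{\log\Lambda}{4\log(9/\sigma^2)}\ge\frac{\sigma\sqrt\kappa\,x}8 .
\end{equation}
If an event $E_m$ has probability at most $\Lambda^{-1/2}$, then H\"older's inequality gives
\[
\|a_m\one_{E_m}\|\le\Lambda^{-1/8}\|a_m^{\le j}\|_{L^4}+\|a_m^{>j}\|\le\Lambda^{-1/16}\|a_m\|+\|a_m^{>j}\|.
\]
The same holds for $b_m$. By \eqref{eq:ab} and Cauchy--Schwarz,
\[
\sum_m\E[\Delta_m\one_{E_m}]\le6\sqrt\kappa\,\Lambda^{-1/16}I_p+A_jB_j .
\]
Apply this to the events in \eqref{eq:trunc} for which $p\notin\mathcal B_m$. Since $x\sqrt\kappa\ge(x+\sqrt\kappa)/2$, we have $\kappa\Lambda^{-1/16}=O(e^{-x/32})$. With Step 1, we obtain
\begin{equation}\label{eq:fin}
\E\|\bar Z-\phi\|_1\le O(e^{-x/32})+2\int_0^1A_jB_j\,dp ,
\end{equation}
where $j$ depends on $p$. By \eqref{eq:Phi} and \eqref{eq:j}, $A_jB_j\le16I_p/x$. This proves the bound $O(\sqrt\kappa/\log K)$.

\emph{Step 4: quadratic objectives.} Now $g^{>k}=-\nabla^2F\,\theta^{>k}$ for $k\ge0$. So $-\ip{\theta^{>k}}{g^{>k}}$ is at least $\|\theta^{>k}\|^2$ and at least $\|g^{>k}\|^2/\kappa$. When this inner product is expanded by \eqref{eq:four}, all degrees but one cancel. For $k\ge1$,
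\[
\Phi_k\le-2\ip{\theta^{>k}}{g^{>k}}=2\sigma^2\sum_m\ip{a_m^{=k}}{b_m^{=k}}\le\sigma\sqrt\kappa\,(\Phi_{k-1}-\Phi_k).
\]
With $u=\sigma\sqrt\kappa$, this says $\Phi_k\le\Phi_{k-1}/(1+1/u)$. Let $i=\lfloor u\rfloor$, which is at most $j$ by \eqref{eq:j}. Starting from \eqref{eq:Phi} at degree $i$,
\[
A_jB_j\le\frac{2uI_p}{i+1}(1+1/u)^{-(j-i)}\le4eI_p\,(1+1/u)^{-(j+1)}.
\]
By concavity, $\log(1+1/u)\ge\log(1+1/\sigma)/\sqrt\kappa$. Also $9/\sigma^2\le(1+1/\sigma)^4$. The first inequality in \eqref{eq:j} then gives $(j+1)\log(1+1/u)\ge x/16$. Hence \eqref{eq:fin} is $O(e^{-x/32})=O(K^{-1/(64\sqrt\kappa)})$.
\end{proof}

\subsection{Tools for the lower bounds}

All hard instances have the form $F(\theta)=\frac12\|y-X\theta\|^2+\frac12\|\theta\|^2$ with $\|y\|=1$ and $X=[X_1,\dots,X_M]$. Up to an irrelevant factor $N$, this is ridge regression. Its condition number is at most $1+\|X\|^2$, and $V\le1/2$. A \emph{feature} is a column of $X$.

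\begin{lem}[Hidden signs]\label{lem:signs}
For every $n$ there are $D\in[4n,16n]$ and symmetric orthogonal matrices $Q_1,\dots,Q_n\in\R^{D\times D}$, with $\tr Q_i=0$ and $\tr Q_iQ_j=0$ for $i\ne j$, such that the following holds. Let $0<\delta\le1/2$ and let $\sigma\in\{\pm1\}^n$ be uniform. Given $\sigma$, let $G\in\R^{D\times n}$ have independent columns
\[
g_i\sim\mathcal N\big(0,\ (I+(1-\delta)\sigma_iQ_i)/D\big).
\]
Then $\|G\|\le4$ with probability at least $1-e^{-D/2}$. Any algorithm that adaptively observes at most $n^{1/10}$ products $Gv$ and at most $n^{1/10}$ products $G^\top w$ gets an expected fraction at least $\frac12-O(\delta^{-2}n^{-1/30})$ of the signs wrong.
\end{lem}

\begin{proof}
\emph{Construction.} Choose $r$ with $2n\le4^r<8n$ and let $D=2\cdot4^r$. Let $P_1,\dots,P_n$ be distinct $r$-fold tensor products of the matrices
$\left(\begin{smallmatrix}1&0\\0&1\end{smallmatrix}\right)$,
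$\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$,
$\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)$,
$\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$.
Put $\tilde Q_i=\left(\begin{smallmatrix}0&P_i\\P_i^\top&0\end{smallmatrix}\right)$ and $Q_i=\tilde Q_i\otimes I_{2^r}$. The $\tilde Q_i$ are pairwise orthogonal in the Frobenius inner product and have squared norm $2^{r+1}$. Reshape unit vectors $x,x'\in\R^D$ into $2^{r+1}\times2^r$ matrices $\tilde x,\tilde x'$. Then $x^\top Q_ix'=\ip{\tilde Q_i}{\tilde x\tilde x'^\top}$, and Bessel's inequality gives
\begin{equation}\label{eq:bessel}
\sum_i(x^\top Q_ix')^2\le2^{r+1}\le6\sqrt n .
\end{equation}
The covariance of $G$ is at most $2I/D$. Comparison with an isotropic Gaussian matrix gives $\E\|G\|\le\sqrt2(1+\sqrt{n/D})<2.2$. Gaussian concentration now gives the norm bound.

\emph{The transcript.} We may assume that $n$ is large and the algorithm is deterministic. By adding or replacing queries, we may also assume that it alternates $t\le2n^{1/10}$ queries of each kind, and that the queries of each kind are linearly independent. View $\sqrt D\,G$ as a vector with block diagonal covariance $\Sigma$, where $\delta I\preceq\Sigma\preceq2I$. The answers reveal its projection onto the span $\mathcal L$ of all matrices $xv^\top$ and $wx^\top$, where $v,w$ are queries and $x$ is arbitrary. The dimension of $\mathcal L$ is a fixed number $d\le t(D+n)$. Every matrix in $\mathcal L$ has rank at most $2t$.

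By Gram--Schmidt, the transcript is equivalent to $z=W^\top\sqrt D\,G\in\R^d$. Here the columns of $W$ form an orthonormal basis of $\mathcal L$, and column $k$ depends only on $z_1,\dots,z_{k-1}$. The conditional law of $z_k$ given the past is therefore the same as for a fixed $W$. So the density $P_\sigma$ of the transcript at $z$ is the $\mathcal N(0,C)$ density at $z$, with $C=W(z)^\top\Sigma W(z)$. Also $\E\,z^\top C^{-1}z=d$, because this quantity is a sum of $d$ squared standardized innovations.

Let $J=WC^{-1}W^\top$ and $u=WC^{-1}z$. Given the transcript, draw $u'\sim\mathcal N(0,J)$, and write $\E'$ for the expectation over this draw. Both $u$ and $u'$ lie in $\mathcal L$. Denote their columns by $u_i,u'_i$ and put $Y_i=\|u_i\|^2+\E'\|u'_i\|^2$. Since $C\succeq\delta I$, we have $\sum_i\E Y_i\le2d/\delta$.

\emph{Flipping one sign.} Let $\sigma^i$ be $\sigma$ with sign $i$ flipped. The covariance becomes $\Sigma+\Omega$, where $\Omega$ equals $-2(1-\delta)\sigma_iQ_i$ on block $i$ and zero elsewhere. Put $E=W^\top\Omega W$ and $C'=C+E\succeq\frac\delta2C$. We have
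\[
C^{-1}-C'^{-1}=C^{-1}EC^{-1}-C^{-1}EC'^{-1}EC^{-1},\qquad\log\det(C^{-1}C')\le\tr(C^{-1}E).
\]
Consequently,
\[
2\log\frac{P_{\sigma^i}}{P_\sigma}\ge u^\top\Omega u-\frac2\delta\,u^\top\Omega J\Omega u-\tr(J\Omega).
\]
Note that $\tr(J\Omega)=\E'u'^\top\Omega u'$ and $u^\top\Omega J\Omega u=\frac\pi2(\E'|u'^\top\Omega u|)^2$. Define
\[
\xi_i=|u_i^\top Q_iu_i|+\E'|u_i'^\top Q_iu_i'|+\E'|u_i'^\top Q_iu_i|.
\]
Then $(1-P_{\sigma^i}/P_\sigma)_+\le\min\{1,\xi_i+7\xi_i^2/\delta\}\le8\xi_i^{2/3}/\delta$. The total variation distance between $P_\sigma$ and $P_{\sigma^i}$ is thus at most $8\E\xi_i^{2/3}/\delta$, with the expectation taken under $P_\sigma$.

Let $\Pi$ project onto the span of the columns of $u$ and $u'$, which has dimension at most $4t$. Put $\rho_i=\|\Pi Q_i\Pi\|_F$. By \eqref{eq:bessel}, $\sum_i\rho_i^2\le96t^2\sqrt n$. Since $\E'\|u'_i\|^4\le3(\E'\|u'_i\|^2)^2$,
\[
\xi_i\le\tfrac32\E'\big[\rho_i(\|u_i\|^2+\|u'_i\|^2)\big]\le3(\E'\rho_i^2)^{1/2}Y_i .
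\]
H\"older's inequality gives
\[
\frac1n\sum_i\E\xi_i^{2/3}\le3\Big(\frac{96t^2}{\sqrt n}\Big)^{1/3}\Big(\frac{2d}{\delta n}\Big)^{2/3}=O(\delta^{-2/3}n^{-1/30}).
\]
A test between two equally likely laws at total variation distance $\tau$ errs with probability at least $(1-\tau)/2$. Averaging over $i$ and $\sigma$ completes the proof.
\end{proof}

\textbf{Readers.} Let $[k]$ index the address clients. A \emph{reader} of height $s\le k$ with weights $c_0,\dots,c_{s-1}>0$ has an orthonormal basis $\{e_T:T\subseteq[k],\ |T|\le s\}$ of sample coordinates. For each $T$ with $|T|=t<s$ and each $i\notin T$, address client $i$ owns the feature
\[
x_{T,i}=\sqrt{c_t}\,\Big(\frac{e_T}{\sqrt{s-t}}-\frac{e_{T\cup i}}{\sqrt{t+1}}\Big).
\]
A \emph{vector reader} is the tensor product of a reader with $\R^D$: client $i$ owns the columns of $x_{T,i}\otimes I_D$. Using $(a-b)(a-b)^\top\preceq2aa^\top+2bb^\top$, the squared norm of either feature matrix is at most
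\begin{equation}\label{eq:readnorm}
2\max_t\frac{kc_t}{s-t}+2\max_tc_t .
\end{equation}
Suppose that the set $A$ of present address clients has size $s$. Let $\psi_t=\binom st^{-1/2}\sum_{T\subseteq A,|T|=t}e_T$, so that $\psi_0=e_\emptyset$ and $\psi_s=e_A$. There are $N_t=(s-t)\binom st=(t+1)\binom s{t+1}$ pairs $(T,i)$ with $|T|=t$, $i\notin T$ and $T\cup i\subseteq A$. For these pairs and any numbers $r_u$,
\begin{equation}\label{eq:read}
\Big\langle x_{T,i},\sum_ur_u\psi_u\Big\rangle=\sqrt{c_t/N_t}\,(r_t-r_{t+1}),\qquad
\sum_{(T,i)}\frac{x_{T,i}}{\sqrt{c_tN_t}}=\psi_t-\psi_{t+1}.
\end{equation}
For any $A$, the features $x_{T,i}$ with $T\not\subseteq A$ vanish on all coordinates indexed by subsets of $A$.

\subsection{Proof of Theorem~\ref{thm:lower}(a): The exponent at high accuracy}

\begin{proof}
\emph{Construction.} Put
\[
s=\Big\lfloor\min\Big\{\tfrac13\log_2M,\ \tfrac1{400}\sqrt\kappa\log\tfrac1\epsilon\Big\}\Big\rfloor,\qquad
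k=2s,\qquad n=\binom{2s}s,\qquad\nu=\min\{\kappa/8,s^2\}.
\]
By taking $C$ large, we may assume that $s$, $\nu$ and $1/\epsilon$ are large. Apply Lemma~\ref{lem:signs} with $\delta=1/2$, indexing the columns by the $s$-subsets $T$ of $[k]$. Let $\Pi_T=(I+Q_T)/2$.

The sample space is the direct sum of a reader and a vector reader, both of height $s$ with weights $c_t=\nu(s-t)/s$. The label vector is $y=(e_\emptyset,0)$. Let $\zeta\le1/18$ be chosen below. One hub client owns the $n$ features $\sqrt\zeta\,(e_T,\,e_\emptyset\otimes g_T)$. For each $s$-subset $T$, a leaf client owns $X_T=\sqrt\zeta\,(0,\,e_T\otimes\Pi_T)$. This uses $2s+1+n\le8^s\le M$ clients, and the remaining clients get zero features.

On the event $\|G\|\le4$, the hub and leaf features together have squared norm at most $18\zeta$. By \eqref{eq:readnorm}, the condition number is then at most $1+6\nu+18\zeta\le\kappa$. A round can be simulated with one product by $G$ and one by $G^\top$.

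\emph{Transmission through a reader.} For $A\subseteq[k]$, let $r^A=(I+\sum_{i\in A}\sum_Tx_{T,i}x_{T,i}^\top)^{-1}e_\emptyset$. This vector is supported on the subsets of $A$. By symmetry, its entry at each $s$-subset of $A$ is a number $\omega_{|A|}$. With $n_A=\binom{|A|}s$, we have $n_A\omega_{|A|}^2\le\|r^A\|^2\le1$. We claim that
\begin{equation}\label{eq:omega}
\omega_s\ge e^{-4s/\sqrt\nu}/(2s).
\end{equation}
If $|A|=s$, then $r^A=\sum_tr_t\psi_t$. By \eqref{eq:read}, the coefficients minimize $\sum_tr_t^2+\sum_tc_t(r_t-r_{t+1})^2-2r_0$. Let $P_t=\sum_{u\ge t}r_u$. Summing the stationarity equations gives $P_0=1$ and $r_t=r_{t+1}+P_{t+1}/c_t$. In particular, all $r_t$ are positive. Set $c_s=c_{s-1}$, $z_t=c_t^{-1/2}$ and $\Phi_t=r_t+z_tP_t$. Since $z_t\le z_{t+1}$,
\[
\Phi_t=(1+z_t)r_{t+1}+z_t(1+z_t+z_t^2)P_{t+1}\le(1+z_t)^2\Phi_{t+1}.
\]
As $\sum_{t<s}z_t\le2s/\sqrt\nu$, we get $\nu^{-1/2}\le\Phi_0\le e^{4s/\sqrt\nu}(1+\sqrt{s/\nu})\,\omega_s$. This implies \eqref{eq:omega}.

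\emph{Values of the leaves.} Assume $\|G\|\le4$. For a coalition $S$, let $K_S=\sum_{m\in S}X_mX_m^\top$ and $r(S)=(I+K_S)^{-1}y$. Then $U(S)=\frac12(1-y^\top r(S))$. The Woodbury identity gives
\[
\Delta_T(S)=\tfrac12r(S)^\top X_T\big(I\pm X_T^\top(I+K_S)^{-1}X_T\big)^{-1}X_T^\top r(S)=\big(\tfrac12+O(\zeta)\big)\|X_T^\top r(S)\|^2,
\]
where the sign is $+$ if leaf $T$ is absent and $-$ if it is present.

Let $A$ be the set of address clients in $S$. Write $I+K_S=B^{-1}+E$, where $E$ collects the hub and leaf terms. Then $\|B\|\le1$, $\|E\|\le18\zeta$, and $r(S)=By-BEBy+O(\zeta^2)$. The vector $By=(r^A,0)$ is orthogonal to all leaf features. If the hub is present, the second component of $BEBy$ is $\zeta\omega_{|A|}\,r^A\otimes g_A$, where $g_A$ is the sum of the $g_T$ over the $s$-subsets $T$ of $A$. If the hub is absent or $|A|<s$, that component is zero. Therefore
\[
(X_T^\top r(S))_T=-\zeta^{3/2}\big(v+O(\zeta)\big),\qquad v_T=\one\{\text{hub}\in S,\ T\subseteq A\}\,\omega_{|A|}^2\,\Pi_Tg_A .
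\]
Here the error is in the Euclidean norm of the whole stacked vector, and $\|v\|=O(1)$. Squaring and using \eqref{eq:owen},
\begin{equation}\label{eq:leaf}
\sum_T\Big|\frac{2\phi_T}{\zeta^3}-\Psi_T\Big|=O(\zeta),\qquad
\Psi_T=\sum_{A\supseteq T}\pi_A\,\omega_{|A|}^4\|\Pi_Tg_A\|^2,
\end{equation}
where $\pi_A=\int_0^1p^{|A|+1}(1-p)^{k-|A|}dp$ and $\sum_A\pi_A\le1$.

\emph{Recovering the signs.} We compute moments over $G$ given $\sigma$, without conditioning on its norm. For $T\subseteq A$, the trace identities in Lemma~\ref{lem:signs} show that $\|\Pi_Tg_A\|^2$ has mean $n_A/2+\sigma_T/4$. Its standard deviation is at most $1.5\,n_A/\sqrt D$. Hence $\E[\Psi_T\mid\sigma]=a+b\sigma_T$ for known numbers $a,b$, and
\[
\sum_T\E|\Psi_T-a-b\sigma_T|\le\frac{1.5}{\sqrt D}\sum_A\pi_A\omega_{|A|}^4n_A^2\le\frac{1.5}{\sqrt D}.
\]
The term $A=T$ has $\pi_A=1/(2(2s+1)n)$. By \eqref{eq:omega},
\[
nb\ge\frac{\omega_s^4}{8(2s+1)}\ge\xi:=\frac{e^{-16s/\sqrt\nu}}{384s^5}.
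\]
Given an $\epsilon$-accurate protocol, guess $\sigma_T$ to be the sign of $2\hat\phi_T/\zeta^3-a$. A wrong guess forces $|2\hat\phi_T/\zeta^3-a-b\sigma_T|\ge b$. By \eqref{eq:leaf}, the expected fraction of wrong guesses is at most
\[
\frac{\epsilon/\zeta^3+O(\zeta)+1.5/\sqrt D}{\xi}+e^{-D/2}.
\]
Take $\zeta=c_0\xi$ with a small absolute constant $c_0$. Since $D\ge2^s$ and $s,\nu$ are large, $1/(\xi\sqrt D)$ is small. Next, $64s/\sqrt\nu\le64+0.46\log(1/\epsilon)$, and $s^{20}\le\kappa^{10}\log^{20}(1/\epsilon)\le\epsilon^{-1/2}\log^{20}(1/\epsilon)$. Thus $\xi^4\ge\epsilon^{0.97}$ for small $\epsilon$, and $\epsilon/(\zeta^3\xi)$ is small too. The fraction of wrong guesses is therefore at most $1/4$.

By Lemma~\ref{lem:signs}, the protocol has more than $n^{1/10}\ge2^{s/10}\ge\min\{M,\epsilon^{-\sqrt\kappa}\}^c$ rounds.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}(b): Constant error}

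In the previous construction the leaves earn only a small share of $V$. We now make them earn almost all of it.

We use the fact that every threshold function of $\rho$ variables has a monotone formula of size $\poly(\rho)$ \citep{valiant1984}. Reading AND as series composition and OR as parallel composition gives a \emph{switch of level $p$} for a group of $\rho$ clients. This is a two-terminal graph with $\poly(\rho)$ edges, each owned by a member of the group. The edges of the present members connect the terminals exactly when at least $p\rho$ members are present. We then say that the switch is \emph{on}. Each vertex is a sample coordinate, and an edge $uv$ gives its owner the feature $e_u-e_v$.

\begin{proof}
\emph{Construction.} Let $k=\lfloor\frac12\log_2M\rfloor$, $n=2^k$, $\eta=10^{-4}k^{-2}$ and $\rho=\lceil C_0/\eta^2\rceil$ for a large constant $C_0$. Apply Lemma~\ref{lem:signs} with columns indexed by all $T\subseteq[k]$ and with $\delta=1/\poly(k)$ chosen below. Let $\Pi_T^\pm=(I\pm Q_T)/2$.

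There are $k$ address clients, $30$ identical hubs, one counter group, and $2n$ leaf groups $(T,\pm)$. Each group has $\rho$ members. For large $M$ this is at most $M$ clients, and the rest get zero features. The label vector is $y=e_o$ for a source coordinate $o$. For each $j=0,\dots,k$, we build a branch on new coordinates with the following parts.
\begin{enumerate}
\item A reader with basis $e_T$ and a vector reader built on a basis $e'_T$, both of height $j$ with unit weights.
\item A switch of level $\frac12-(2j+1)\eta$ for the counter group, with terminals $e_o$ and $e_\emptyset$.
\item For each $T$ with $|T|=j$, the feature $e_T-e'_\emptyset\otimes g_T$, owned by every hub.
\item For each $T$ with $|T|=j$ and each sign, a switch of level $\frac12-2j\eta$ for the group $(T,\pm)$. Its terminals are $e'_T$ and a ground vertex, which is represented by the zero vector. Its features are tensored with $\Pi_T^\pm$.
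\end{enumerate}

With probability $1-o(1)$, we have $\|G\|\le4$ and the following two properties for every $T$. First, $\|\Pi_T^{-\sigma_T}g_T\|^2\le\delta$. Second, there is $w_T$ in the range of $\Pi_T^{\sigma_T}$ with $\|w_T\|\le2$ and $\ip{w_T}{g_{T'}}=\one\{T'=T\}$ for all $T'$. Both follow from chi-squared tail bounds and a union bound. For the second, $\Pi_T^{\sigma_T}g_T$ is isotropic in dimension $D/2$ with variance at least $1.5/D$ per coordinate. It is independent of the fewer than $D/4$ vectors $\Pi_T^{\sigma_T}g_{T'}$ with $T'\ne T$. Its distance from their span is therefore at least $1/2$, except with probability $e^{-\Omega(D)}$. Fix such a $G$.

\emph{A typical order.} Let $A$ be the set of address clients that arrive by time $1/2$. It is a uniform subset of $[k]$. Put $j=|A|$. With probability at least $0.999$, all of the following hold:
\begin{itemize}
\item no address client arrives in $[\frac12-(2k+2)\eta,\frac12+\eta]$;
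\item some hub arrives before time $1/4$;
\item all counter switches, and the switch of $(A,\sigma_A)$, turn on at times within $\eta/3$ of their levels.
\end{itemize}
Indeed, the first fails with probability at most $5\cdot10^{-4}$ and the second with probability less than $2\cdot10^{-4}$. The third follows from the Dvoretzky--Kiefer--Wolfowitz inequality for two groups when $C_0$ is large.

Let $S^-$ and $S^+$ be the coalitions just before and after the arrival that turns on the switch of $(A,\sigma_A)$. Both have address set $A$ and contain a hub. In both, the counter switch of branch $j$ is on and those of the branches $i<j$ are off.

\emph{The coalition $S^+$ fits the label.} In branch $j$, paths through the switches, the hub feature and \eqref{eq:read} express each of
\[
e_o-e_\emptyset,\quad e_\emptyset-e_A,\quad e_A-e'_\emptyset\otimes g_A,\quad(e'_\emptyset-e'_A)\otimes g_A,\quad e'_A\otimes\Pi_A^{\sigma_A}g_A
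\]
as a combination of features of $S^+$. The coefficient vectors have norm $\poly(k)$. The five vectors sum to $y-e'_A\otimes\Pi_A^{-\sigma_A}g_A$, which is within $\sqrt\delta$ of $y$.

\emph{The coalition $S^-$ does not.} Define a vector $r$ with $r_o=1$ as follows, setting unspecified coordinates to zero.
\begin{itemize}
\item In a branch $i<j$, put $1$ on the vertices of the counter switch that are connected to $o$.
\item In a branch $i\ge j$, put $1$ on the whole counter switch and $\sum_{T\subseteq A}\binom i{|T|}^{-1/2}e_T$ on the reader.
\item In branch $j$, also put $\sum_{T\subseteq A}\binom j{|T|}^{-1/2}e'_T\otimes w_A$ on the vector reader. Put $w_A$ on the vertices of the switch of $(A,\sigma_A)$ that are connected to $e'_A$.
\end{itemize}
Then $\|r\|\le\poly(k)$, and $r$ is orthogonal to every feature of $S^-$. For the readers, this is the identity $(i-t)\binom it=(t+1)\binom i{t+1}$. For the hubs in branch $j$, it is the defining property of $w_A$. In the other branches, $r$ vanishes on the support of the hub features. For the switch of $(A,-\sigma_A)$, it follows from $\Pi_A^{-\sigma_A}w_A=0$. On every other switch, $r$ is constant on connected components and zero on any component containing the ground.

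\emph{Rescaling.} Each part above has norm $\poly(k)$, and each coordinate lies in $O(k)$ parts. So there is $P=\poly(k)$, independent of $\delta$, that bounds $\|X\|$, $\|r\|$ and the norm of the total coefficient vector for $S^+$. Multiply all rows of $X$ except row $o$ by $100P$, then multiply the whole matrix by $100P$. Set $\delta=10^{-8}P^{-2}$. This is the final instance, and its condition number is $\poly(k)\le(\log M)^C$.

For $S^+$, the rescaled coefficients and residual both have norm at most $10^{-2}$. Hence $U(S^+)\ge\frac12-10^{-4}$. For $S^-$, divide all coordinates of $r$ except $r_o$ by $100P$. The resulting vector is orthogonal to the rescaled features, has inner product $1$ with $y$, and has squared norm at most $1+10^{-4}$. Hence $U(S^-)\le10^{-4}$. The arriving member of $(A,\sigma_A)$ thus has marginal contribution at least $0.999V$.

\emph{Recovering the signs.} The group $(T,\sigma_T)$ has total Shapley value at least
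\[
\ell_T=0.999\,V\cdot\mathbb P(A=T\text{ and the order is typical}).
\]
We have $\ell_T\le V/n$ and $\sum_T\ell_T\ge0.998V$. Shapley values are nonnegative and sum to $V$. So the vector of group totals is within $0.004V$ in $\ell_1$ of the vector that gives $V/n$ to each $(T,\sigma_T)$ and $0$ to each $(T,-\sigma_T)$.

Guess $\sigma_T$ by comparing the estimated totals of $(T,+)$ and $(T,-)$. Each wrong guess adds at least $V/n$ to the distance from that vector. A $1/3$-accurate protocol therefore gets an expected fraction at most $1/3+0.004+o(1)$ of the signs wrong. A round uses $30$ products of each kind, and $\delta^{-2}n^{-1/30}=o(1)$. By Lemma~\ref{lem:signs}, the protocol has at least $n^{1/10}/30\ge M^c$ rounds.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}: Round complexity of fair valuation}

\begin{proof}
Average the VerFedSV of $K$ independent staggered runs, each with error $\epsilon/2$ in Theorem~\ref{thm:run}. The expected $\ell_1$ distance between this average and $\bar Z$ is at most $\epsilon V/2$. By Theorem~\ref{thm:perm}, the protocol is $\epsilon$-accurate with $K=\lceil4M/\epsilon^2\rceil$, and also with $K=\exp(O(\sqrt\kappa/\epsilon))$. For ridge regression, $K=\epsilon^{-O(\sqrt\kappa)}$ suffices. Multiplying by the length of a run proves (a).

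In the range of (b), we have $\kappa\le1/\epsilon\le\min\{M,\epsilon^{-\sqrt\kappa}\}$. So both the best of these choices of $K$ and the length of a run are polynomial in $\min\{M,\epsilon^{-\sqrt\kappa}\}$. Since $M\ge\kappa^{20}$ is large, Theorem~\ref{thm:lower}(a) gives the lower bound.
\end{proof}

\end{document}
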